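# Polynomial-Factor W[1]-Hardness of Subspace Approximation for $1\le p<2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $m$ points in $\mathbb R^n$ and an integer $k$, subspace approximation asks for a $k$-dimensional linear subspace minimizing the $\ell_p$ norm of the vector of Euclidean distances to the points. For every fixed $p\ge2$, a constant ratio is achievable in polynomial time. We prove that for every fixed rational $p\in[1,2)$ there is a $c>0$ such that, unless FPT = W[1], no polynomial-time algorithm achieves ratio $(mn)^c$, even for $k=n-1$. The best polynomial-time ratio is then $k^{\Theta(1)}$. Under the same assumption, for fixed $0<\epsilon<1$, an algorithm allowed $k+k^{1-\epsilon}$ dimensions cannot achieve ratio $k^{c\epsilon}$. The same assumption gives polynomial-factor hardness for the $\ell_p$-$\ell_2$ distortion of a subspace and, when $1<p<2$, for entrywise $\ell_p$ low-rank approximation. The reduction is deterministic and does not use the PCP theorem. Its soundness rests on the polynomial Freiman–Ruzsa theorem.

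**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Theory

**Keywords:** subspace approximation, hardness of approximation, uncertainty principle

## 1. INTRODUCTION

Fitting a subspace by the sum of distances, or by the sum of their $p$-th powers for some $p<2$, is a standard way to make principal component analysis less sensitive to outliers. For small $k$ the problem is well understood. Shyamalkumar and Varadarajan [21] gave an approximation scheme whose running time is exponential in $\mathrm{poly}(k/\epsilon)$. Deshpande and Varadarajan [10] found, in polynomial time, a subspace of dimension $\mathrm{poly}(k/\epsilon)$ that contains a nearly optimal solution. Later work brought input-sparsity running times [5] and nearly optimal coresets [18]. These methods shrink the instance, but extracting a nearly optimal subspace of dimension exactly $k$ still takes exponential time. We ask how good a $k$-dimensional subspace can be found in time polynomial in $k$ as well.

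For $p\ge2$ the answer is a constant factor. The singular value decomposition solves $p=2$. For $p>2$, Deshpande, Tulsiani and Vishnoi [9] obtained ratio $O(\sqrt p)$, which is optimal up to a constant [15].

For $p<2$, Clarkson and Woodruff [5] proved NP-hardness within $1+1/\mathrm{poly}(n)$. The hyperplane case is closely related to finding an analytically sparse vector in a subspace. Bhattiprolu and Lee [4] ruled out constant ratios for the exactly sparsest vector, under randomized reductions. The work closest in subject is a recent preprint of Bhattiprolu [3] on the inapproximability of $\ell_1$-$\ell_2$ distortion. We have not been able to consult its statements, and we do not use it. With that reservation, we know of no earlier polynomial-factor hardness for $1\le p<2$ under a worst-case assumption. We prove such a bound assuming FPT $\ne$ W[1], which follows from the Exponential Time Hypothesis (ETH).

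## 2. OUR RESULTS

Throughout, $p\in[1,2)$ is a fixed rational, $p'$ is its conjugate exponent, and
$$\theta=\frac1p-\frac12>0 .$$
Constants may depend on $p$ unless we call them absolute. Hardness is stated for deterministic algorithms. It extends to randomized algorithms under the randomized forms of the assumptions.

**Subspace Approximation Problem:** The input is $a_1,\dots,a_m\in\mathbb Q^n$ and $k$. The goal is a $k$-dimensional linear subspace $H$ of least error $\left(\sum_i d(a_i,H)^p\right)^{1/p}$.

If $A$ has rows $a_i$ and $k=n-1$, the optimum is
$$\mu(A)=\min_{\|x\|_2=1}\|Ax\|_p .$$

**Multicolored Clique:** The input is a graph $G$ on $\nu$ vertices, split into parts $V_1,\dots,V_t$ with $t\ge2$. The question is whether some clique has a vertex in every part.

This problem is W[1]-hard with parameter $t$ [7]. We may assume that every two parts are joined by at least one edge.

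Our results are the following.

1. Unless FPT = W[1], subspace approximation has no polynomial-time algorithm with ratio $(mn)^c$, for some $c=c(p)>0$. Under ETH, time $(mn)^{o(\log\log mn)}$ does not suffice either (Theorem 7). Here $k=n-1$ grows with the input, so there is no conflict with the approximation schemes for small $k$. The proof has three steps.

   (a) In Section 3 we encode a clique as a permutation of about $\log\nu$ blocks of bits. The graph of the permutation is a $b$-dimensional subspace $W\subseteq\mathbb F_2^{2b}$. For large $\nu$ we have $b=O(\log\nu)$ with a constant independent of $t$. We check $W$ by *tests*. A test is a list of quadratic forms, one of which should vanish on $W$.

   (b) The indicator of $W$ has $2^b$ nonzero entries, and so does its Fourier transform. This is the extremal case of the uncertainty principle [11]. In Section 4 we show that any vector whose two $\ell_p$ norms come within a small power of $2^b$ of this case correlates with a signed indicator of an affine subspace.

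   (c) In Section 5 we turn each test into a norm, namely the $\ell_p$ cost of writing a vector in a union of orthonormal bases. These norms are added, so a cheap vector must pass all the tests of the clique at once. Adding them loses only a factor $\mathrm{poly}(t)$, while a failed test costs $2^{\Omega(b)}$.

2. The bi-criteria algorithm of [10] may use more than $k$ dimensions. In Section 6 we show that, unless FPT = W[1], $k^{1-\epsilon}$ extra dimensions still leave a ratio $k^{\Omega(\epsilon)}$. A simple convex program achieves $O(k^\epsilon)$, so the polynomial form of both lower bounds is correct.

3. In Section 7 we deduce polynomial-factor hardness, under the same assumption, for the distortion of a subspace. For $1<p<2$ we do the same for entrywise $\ell_p$ low-rank approximation. For the latter problem, Ban et al. [2] ruled out constant ratios using the Small Set Expansion Hypothesis.

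Some ingredients have precedents. Hiding $\Theta(b\log b)$ bits in a permutation, and enumerating multiplicities to make this possible, follows the lower bounds for slightly superexponential problems [19, 6]. The combination of the Balog–Szemerédi–Gowers and Freiman–Ruzsa theorems is the usual route to inverse theorems [13, 20], and has also been used to test stabilizer states. Lemma 2 is a rank analogue of the uncertainty relation for independently chosen bases in [8].

Our exponent $c$ is very small. We do not determine the optimal exponent, and we do not prove NP-hardness.

## 3. FROM CLIQUES TO QUADRATIC FORMS

Let $q$ be a quadratic form over $\mathbb F_2$. We write $\mathrm{rk}(q|W)$ for the rank, on the subspace $W$, of its polar form $q(x+x')+q(x)+q(x')$. We use three elementary facts:

- Rank is subadditive in $q$.
- Rank is unchanged when $q$ is composed with a surjective linear map.
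- Passing to a subspace of codimension $j$ lowers the rank by between $0$ and $2j$.

A *test* is a nonempty list $\tau$ of quadratic forms. The *defect* of $W$ on it is
$$\mathrm{def}(W,\tau)=\min_{q\in\tau}\mathrm{rk}(q|W).$$

### 3.1 The tests

Let $\delta=1/200$. Fix a large even constant $w$ and put $h=w^3$, with $w$ chosen so that $2h\le2^{\theta\delta w/2}$ and Lemma 11 applies. That lemma gives quadratic forms $q_1,\dots,q_h$ on $\mathbb F_2^w$ such that
$$\frac1h\sum_{j=1}^h\mathrm{rk}(q_j|P)\ \ge\ \dim P-\delta w\qquad\text{for all subspaces }P\subseteq\mathbb F_2^w. \tag{1}$$
Put $q_{h+1}=\dots=q_{2h}=0$. Let $\omega(x)=x_1x_2+x_3x_4+\dots+x_{w-1}x_w$, which has rank $w$.

Given $G$, set
$$\ell=\max\{8^t,\ \lceil100\ln\nu\rceil,\ \ell_0\},\qquad b=2\ell w,\qquad X=(\mathbb F_2^w)^{2\ell},$$
where $\ell_0$ is a sufficiently large constant. From now on $x_i$ denotes the $i$-th block of $x\in X$. For $\lambda\in[2h]^{2\ell}$ and $\sigma\in\{0,1\}^{2\ell}$, define
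$$q_\lambda(x)=\sum_i q_{\lambda_i}(x_i),\qquad \omega_\sigma(x)=\sum_i\sigma(i)\,\omega(x_i).$$
With $\Delta$ denoting Hamming distance, $\omega_\sigma+\omega_{\sigma'}$ has rank $w\,\Delta(\sigma,\sigma')$.

Give each vertex $v$ a word $e(v)\in\{0,1\}^\ell$ so that
$$0.4\ell\le\Delta(e(v),e(v'))\le0.6\ell\qquad\text{for }v\ne v'. \tag{2}$$
The words can be chosen greedily in time $2^{O(\ell)}$. Indeed, by Hoeffding's inequality each chosen word excludes a fraction at most $2\exp(-\ell/50)\le2/\nu^2$ of all words.

A *template* is a binary $t\times\ell$ matrix whose columns are in lexicographic order and whose rows $\sigma_1,\dots,\sigma_t$ have pairwise distances at most $0.6\ell$. It is determined by the multiplicities of its columns. So there are at most $(\ell+1)^{2^t}\le2^\ell$ templates, and they can be listed in time $2^{O(\ell)}$.

> **Tests for a Template**
>
> Input: $G$ and a template with rows $\sigma_1,\dots,\sigma_t$.
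>
> Output: tests on $X\times X$, in the variables $(x,y)$.
>
> 1. For each $\lambda\in[2h]^{2\ell}$, output
> $$\tau_\lambda=\{q_\lambda(x)+q_{\lambda'}(y):\lambda'\in[2h]^{2\ell}\}.$$
> 2. Let $R_{ii}=\{(v,v):v\in V_i\}$. For $i<j$, let $R_{ij}\subseteq V_i\times V_j$ be the set of adjacent pairs. For each $i\le j$, output
> $$\tau_{ij}=\{\omega_{\sigma_i\sigma_j}(x)+\omega_{e(v)e(v')}(y):(v,v')\in R_{ij}\},$$
> where juxtaposed words are concatenated.

Step 1 outputs $M=(2h)^{2\ell}$ tests, counted with multiplicity. Since $\nu^2\le2^{2\ell}\le M$, every test satisfies
$$|\tau|\le M\le2^{\theta\delta b/2}. \tag{3}$$

The tests of step 2 alone would be fooled by a product of two subspaces on which every $\omega_\sigma$ vanishes. Step 1 excludes such products.

### 3.2 Completeness and soundness

**THEOREM 1.**

*(a) If $G$ has a multicolored clique, then for some template there is a $b$-dimensional subspace $W\subseteq X\times X$ such that every test contains a form vanishing identically on $W$.*

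*(b) Suppose that, for some template, a subspace $W\subseteq X\times X$ satisfies*
$$\dim W\ge(1-\delta)b,\qquad \mathbb E_\lambda\,\mathrm{def}(W,\tau_\lambda)\le\delta b,\qquad \mathrm{def}(W,\tau_{ij})\le\delta b\ \text{ for all }i\le j,$$
*where $\lambda$ is uniform. Then $G$ has a multicolored clique.*

**PROOF.** (a) Let $v_1,\dots,v_t$ be the clique. By (2), sorting the columns of the matrix with rows $e(v_i)$ gives a template. Thus $\sigma_i(r)=e(v_i)(\pi(r))$ for all $i$ and $r$, for one permutation $\pi$ of $[\ell]$. Let $\pi$ act in the same way on both halves of $[2\ell]$, and put
$$W=\{(x,y):y_{\pi(r)}=x_r\text{ for all }r\in[2\ell]\}.$$
In $\tau_\lambda$ choose $\lambda'$ with $\lambda'_{\pi(r)}=\lambda_r$. In $\tau_{ij}$ choose the pair $(v_i,v_j)$. In each case the two summands are equal on $W$, so their sum vanishes.

(b) Let $P=\{x:(x,0)\in W\}$. Every form in $\tau_\lambda$ restricts to $q_\lambda$ on $P\times\{0\}$. Hence Lemma 2 gives
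$$\delta b\ \ge\ \mathbb E_\lambda\,\mathrm{rk}(q_\lambda|P)\ \ge\ \tfrac12(\dim P-\delta b),$$
so $\dim P\le3\delta b$. The projection $Y$ of $W$ to the second factor has dimension $\dim W-\dim P$. Its codimension in $X$ is therefore at most $4\delta b$.

Suppose that $\omega_\sigma(x)+\omega_\rho(y)$ and $\omega_{\sigma'}(x)+\omega_{\rho'}(y)$ both have rank at most $\delta b$ on $W$. Adding them and using subadditivity,
$$\mathrm{rk}(\omega_\rho+\omega_{\rho'}\,|\,Y)\le w\,\Delta(\sigma,\sigma')+2\delta b .$$
The left side is at least $w\,\Delta(\rho,\rho')-8\delta b$. Since $10\delta b/w=0.1\ell$, we get
$$\Delta(\rho,\rho')\le\Delta(\sigma,\sigma')+0.1\ell. \tag{4}$$

For each $i$, let $(v_i,v_i)$ attain the defect on $\tau_{ii}$. Fix $i<j$ and let $(v,v')\in R_{ij}$ attain the defect on $\tau_{ij}$. Applying (4) to the chosen forms of $\tau_{ii}$ and $\tau_{ij}$ gives
$$\Delta(e(v_i),e(v))+\Delta(e(v_i),e(v'))\le\Delta(\sigma_i,\sigma_j)+0.1\ell\le0.7\ell .$$
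The vertices $v_i$ and $v'$ lie in different parts, so the second term is at least $0.4\ell$. The first is then at most $0.3\ell$, and (2) forces $v=v_i$. Comparing $\tau_{jj}$ with $\tau_{ij}$ in the same way gives $v'=v_j$. So $v_i$ and $v_j$ are adjacent for all $i<j$. □

**LEMMA 2.** *Every subspace $P\subseteq X$ satisfies*
$$\mathbb E_\lambda\,\mathrm{rk}(q_\lambda|P)\ge\tfrac12(\dim P-\delta b).$$

**PROOF.** Let $P_i=\{x\in P:x_1=\dots=x_{i-1}=0\}$, so that $P_1=P$ and $P_{2\ell+1}=0$. Let $\bar P_i$ be the projection of $P_i$ to block $i$. Then $\sum_i\dim\bar P_i=\dim P$.

Fix all entries of $\lambda$ except $\lambda_i$. The number $r=\mathrm{rk}(q_\lambda|P_{i+1})$ does not depend on $\lambda_i$. Choose an $r$-dimensional subspace $U\subseteq P_{i+1}$ on which the polar form is nondegenerate, and let $U'$ be its orthogonal complement in $P_i$ for that form. Then $P_i=U\oplus U'$ and
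$$\mathrm{rk}(q_\lambda|P_i)=r+\mathrm{rk}(q_\lambda|U').$$
Vectors of $U$ vanish in block $i$. Consequently $U'$ does not depend on $\lambda_i$, and it projects onto $\bar P_i$.

For $j\le h$, the forms obtained from $\lambda_i=j$ and $\lambda_i=h+j$ differ by $q_j(x_i)$. Their ranks on $U'$ therefore add up to at least $\mathrm{rk}(q_j|\bar P_i)$. Averaging over $j$ and using (1),
$$\mathbb E_{\lambda_i}\,\mathrm{rk}(q_\lambda|P_i)\ge r+\tfrac12(\dim\bar P_i-\delta w).$$
Now average over the other entries of $\lambda$ and sum over $i$. □

## 4. VECTORS THAT ARE SPARSE IN TWO BASES

We work with real vectors indexed by $\mathbb F_2^{2b}=X\times X$. All norms use counting measure. The Fourier transform
$$(Fu)(\xi)=2^{-b}\sum_z(-1)^{\xi\cdot z}u(z)$$
is orthogonal. So is the map $F_qu=F\big((-1)^qu\big)$, for any quadratic form $q$.

A *coset vector* on a subspace $W$ is a unit vector of the form
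$$\psi(z)=|W|^{-1/2}(-1)^{\xi\cdot z}\,\mathbf 1[z\in z_0+W]. \tag{5}$$
Its Fourier transform has absolute value $|W^\perp|^{-1/2}$ on $\xi+W^\perp$ and vanishes elsewhere.

### 4.1 Finding a coset vector

For a nonempty $S\subseteq\mathbb F_2^{2b}$, let $\mathcal E(S)$ be the number of quadruples in $S^4$ with sum zero. We use two published theorems.

*Balog–Szemerédi–Gowers* ([13]; see [22, Section 2.5]). There is an absolute constant $C_0$ such that, if $K\ge2$ and $\mathcal E(S)\ge|S|^3/K$, then some $S'\subseteq S$ has $|S'|\ge K^{-C_0}|S|$ and $|S'+S'|\le K^{C_0}|S'|$.

*Polynomial Freiman–Ruzsa* (Gowers, Green, Manners and Tao [14]). If $S'\subseteq\mathbb F_2^{2b}$ is nonempty and $|S'+S'|\le K|S'|$, then $S'$ is covered by at most $2K^{12}$ cosets of a subspace of cardinality at most $|S'|$.

**THEOREM 3.** *There is a positive integer $C=C(p)$ with the following property. Let $g\ge2$, and let $u$ satisfy*
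$$\|u\|_2=1,\qquad\|u\|_p\le g\,2^{\theta b},\qquad\|Fu\|_p\le g\,2^{\theta b}.$$
*Then there is a coset vector $\psi$ on a subspace $W$ such that*
$$g^{-C}2^b\le|W|\le g^C2^b,\qquad|\langle u,\psi\rangle|\ge g^{-C}.$$

**PROOF.** Here $\mathrm{poly}(g)$ denotes a power of $g$ whose exponent depends only on $p$. Put $\eta=(16g^p)^{-1/(2-p)}$. Call an entry *small* if its absolute value is below $\eta2^{-b/2}$, and *large* if it is above $8\eta^{-1}2^{-b/2}$.

Since $\theta p=(2-p)/2$, the squares of the small entries of $u$ sum to at most
$$(\eta2^{-b/2})^{2-p}\|u\|_p^p\le\eta^{2-p}g^p=\tfrac1{16}.$$
The same holds for $Fu$.

Let $T$ be the set where $Fu$ is not small. Let $B$ be the set where $u$ is large, and $S$ the set where $u$ is neither small nor large. Because $u$ and $Fu$ are unit vectors,
$$|S|,|T|\le\eta^{-2}2^b,\qquad|B|\le\eta^22^b/64 .$$
The $T\times B$ submatrix of $F$ thus has Frobenius norm at most $1/8$. For $f=u\mathbf 1_S$ we obtain
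$$\|(Ff)\mathbf 1_T\|_2\ge\frac{\sqrt{15}}4-\frac14-\frac18>\frac12 .$$
By Cauchy–Schwarz and the orthogonality of characters,
$$\frac{\eta^2}{16\cdot2^b}\le\|Ff\|_4^4=2^{-2b}\sum_{z_1+z_2+z_3+z_4=0}\ \prod_{i=1}^4f(z_i)\le2^{-4b}\Big(\frac8\eta\Big)^4\mathcal E(S).$$
Hence $\mathcal E(S)\ge2^{3b}/\mathrm{poly}(g)$. The upper bound on $|S|$ now gives $\mathcal E(S)\ge|S|^3/\mathrm{poly}(g)$. The trivial bound $\mathcal E(S)\le|S|^3$ gives $|S|\ge2^b/\mathrm{poly}(g)$.

Apply the two theorems above in turn. They give a subspace $W$ with $|W|\le|S|$ and a coset $z_0+W$ containing at least $2^b/\mathrm{poly}(g)$ points of $S$. So $|W|$ is within a factor $\mathrm{poly}(g)$ of $2^b$. Entries on $S$ are not small, so $u_0=u\mathbf 1_{z_0+W}$ has $\|u_0\|_2\ge1/\mathrm{poly}(g)$.

It remains to find the signs. We have
$$\mathbf 1_{z_0+W}(z)=\mathbb E_{\xi\in W^\perp}(-1)^{\xi\cdot(z+z_0)}.$$
Thus $Fu_0$ is an average of signed translates of $Fu$, and $\|Fu_0\|_p\le g2^{\theta b}$.

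Let $\xi$ range over coset representatives of $W^\perp$. The corresponding vectors $\psi_\xi$ in (5) form an orthonormal basis for the vectors supported on $z_0+W$. So $u_0=\sum_\xi c_\xi\psi_\xi$, where $c_\xi=\langle u,\psi_\xi\rangle$. The vectors $F\psi_\xi$ have disjoint supports, so
$$\|c\|_p\,|W^\perp|^\theta=\|Fu_0\|_p .$$
Since $|W^\perp|=2^{2b}/|W|$, this gives $\|c\|_p\le\mathrm{poly}(g)$. Finally,
$$1/\mathrm{poly}(g)\le\|c\|_2^2\le\|c\|_\infty^{2-p}\|c\|_p^p,$$
so some $|c_\xi|$ is at least $1/\mathrm{poly}(g)$. □

### 4.2 Coset vectors in quadratic bases

**LEMMA 4.** *If $\psi$ is a coset vector on $W$ and $r=\mathrm{rk}(q|W)$, then*
$$\|F_q\psi\|_{p'}\le\big(|W|\,2^{-2b-r}\big)^\theta .$$

**PROOF.** Each entry of $F_q\psi$ equals $\pm2^{-b}|W|^{-1/2}\,\Gamma$, where $\Gamma=\sum_{z\in W}(-1)^{q(z)+l(z)}$ for some linear function $l$. With $Q$ the polar form of $q$,
$$\Gamma^2=\sum_{z'\in W}(-1)^{q(z')+l(z')}\sum_{z\in W}(-1)^{Q(z,z')}\le|W|^22^{-r},$$
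because the inner sum vanishes unless $z'$ is in the radical of $Q$ on $W$. So $\|F_q\psi\|_\infty^2\le|W|2^{-2b-r}$. Since $F_q\psi$ is a unit vector and $1-2/p'=2\theta$, we have $\|F_q\psi\|_{p'}\le\|F_q\psi\|_\infty^{2\theta}$. □

## 5. HARDNESS OF SUBSPACE APPROXIMATION

### 5.1 From tests to a norm

For a test $\tau$, define
$$\|u\|_\tau^p=\min\Big\{\sum_{q\in\tau}\|F_qu_q\|_p^p\ :\ \sum_{q\in\tau}u_q=u\Big\}.$$
For a template, define
$$\Phi(u)^p=\|u\|_p^p+\|Fu\|_p^p+\mathbb E_\lambda\|u\|_{\tau_\lambda}^p+\sum_{i\le j}\|u\|_{\tau_{ij}}^p .$$
With $C$ from Theorem 3, set
$$\gamma=\frac{\theta\delta}{4C+4},\qquad g=2^{\gamma b}.$$
We choose $\ell_0$ so large that $\sqrt g\ge3\ell$ whenever $\ell\ge\ell_0$.

**THEOREM 5.** *If $G$ has a multicolored clique, then $\Phi(u)\le\ell\,2^{\theta b}$ for some template and some unit vector $u$. Otherwise $\Phi(u)\ge g\,2^{\theta b}\|u\|_2$ for every template and every $u$.*

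**PROOF.** Suppose there is a clique. Take the template and subspace of Theorem 1(a), and let $u=2^{-b/2}\mathbf 1_W$. Then $\|u\|_p=\|Fu\|_p=2^{\theta b}$. Each test $\tau$ contains a form $q$ vanishing on $W$. For this form $F_qu=Fu$, so $\|u\|_\tau\le2^{\theta b}$. Hence
$$\Phi(u)\le(t^2+3)\,2^{\theta b}\le\ell\,2^{\theta b}.$$

Now suppose there is no clique, but $\Phi(u)<g2^{\theta b}$ for some template and unit vector $u$. Theorem 3 supplies $\psi$ and $W$. For any test $\tau$ and any decomposition $u=\sum_{q\in\tau}u_q$, Hölder's inequality and Lemma 4 give
$$g^{-C}\le\Big|\sum_{q\in\tau}\langle F_qu_q,F_q\psi\rangle\Big|\le|\tau|\cdot\max_q\|F_qu_q\|_p\cdot\big(g^C2^{-b-\mathrm{def}(W,\tau)}\big)^\theta .$$
By (3) and $\theta\le1$, it follows that
$$\|u\|_\tau\ge g^{-2C}\,2^{-\theta\delta b/2}\,2^{\theta b}\,2^{\theta\,\mathrm{def}(W,\tau)}. \tag{6}$$

We have $\dim W\ge b-C\gamma b\ge(1-\delta)b$. By Theorem 1(b), either some $\tau_{ij}$ has defect above $\delta b$, or the tests $\tau_\lambda$ have average defect above $\delta b$. Apply (6), together with Jensen's inequality in the second case. Either way,
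$$\Phi(u)\ge g^{-2C}\,2^{\theta\delta b/2}\,2^{\theta b}=g^2\,2^{\theta b},$$
a contradiction. □

### 5.2 From the norm to points

**THEOREM 6.** *There are a rational $\kappa=\kappa(p)>0$ and a deterministic algorithm that, given an instance of Multicolored Clique, outputs the following in time $N^{O(1)}$:*

- *an integer $N$ with $\log N=\Theta(8^t+\log\nu)$;*
- *an integer matrix $A$ whose dimensions and absolute entries are at most $N$;*
- *an integer $\alpha\in[1,N]$.*

*If there is a multicolored clique, then $\mu(A)\le\alpha$. Otherwise $\mu(A)\ge N^\kappa\alpha$.*

**PROOF.** Fix a template, and distinguish one form in each test. Introduce a vector of variables $u_{\tau,q}$ for each test $\tau$ and each undistinguished $q\in\tau$. Let $u'$ be the concatenation of these vectors. For the distinguished form of $\tau$, define $u_{\tau,q}$ to be $u$ minus the sum of the other vectors of that test.

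Let $L(u,u')$ be the concatenation of:

- one copy of $F_qu_{\tau_\lambda,q}$ for each $\lambda$ and each $q\in\tau_\lambda$;
- $M$ copies of $F_qu_{\tau_{ij},q}$ for each $i\le j$ and each $q\in\tau_{ij}$;
- $M$ copies each of $u$ and $Fu$.

The map $L$ is linear and has at most $(t^2+3)M^22^{2b}\le2^{5b}$ rows and columns. By construction,
$$\min_{u'}\|L(u,u')\|_p=M^{1/p}\Phi(u).$$
Since $p\le2$ and each $F_q$ is orthogonal, also $\|L(u,u')\|_p\ge\|u'\|_2$.

Define $A_\sigma(u,u')=2^bL(u,2^{2b}u')$, where $\sigma$ denotes the template. This is an integer matrix with entries of absolute value at most $2^{2b}$. Put $D=2^bM^{1/p}2^{\theta b}$.

If there is a clique, Theorem 5 gives $\mu(A_\sigma)\le\ell D$ for some template. If there is none, then for every template
$$\|A_\sigma(u,u')\|_p\ge\max\{gD\|u\|_2,\ 2^{3b}\|u'\|_2\}\ge\frac{gD}{\sqrt2}\,\|(u,u')\|_2 .$$
Here we used $gD\le2^{3b}$, which holds because each of $g$, $M$ and $2^{\theta b}$ is at most $2^{b/2}$.

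Let $A$ be block diagonal, with one block $A_\sigma$ for each template. For $p\le2$ we have $\sum_\sigma\|x_\sigma\|_2^p\ge\|x\|_2^p$, so $\mu(A)=\min_\sigma\mu(A_\sigma)$. Take $N=2^{6b}$ and an integer $\alpha\in[\ell D,2\ell D]$. Without a clique,
$$\frac{\mu(A)}\alpha\ge\frac g{3\ell}\ge\sqrt g=N^{\gamma/12}.$$
So $\kappa=\gamma/12$ works. Every object above can be built in time $2^{O(b)}$. □

From now on we write $\beta=N^\kappa\alpha$. We may assume that $N$ exceeds any given constant, since the remaining instances have bounded size.

**THEOREM 7.** *For every rational $p\in[1,2)$ there is a $c>0$ such that the following hold for subspace approximation with $k=n-1$, on $m$ integer points whose coordinates have $O(\log mn)$ bits.*

*(a) Unless FPT = W[1], no polynomial-time algorithm achieves ratio $(mn)^c$.*

*(b) Under ETH, no algorithm with running time $(mn)^{o(\log\log mn)}$ achieves this ratio.*

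*Both statements also hold for estimating the optimal error.*

**PROOF.** Take the rows of $A$ as the points, and note that $N^{1/3}\le mn\le N^2$. Let $c=\kappa/4$. A ratio $(mn)^c\le N^{\kappa/2}$ distinguishes the two cases of Theorem 6.

(a) A polynomial-time algorithm would decide Multicolored Clique in time $2^{O(8^t)}\nu^{O(1)}$, with an exponent independent of $t$.

(b) Under ETH, 3-coloring of $r$-vertex graphs has no $2^{o(r)}$-time algorithm [16]. Split the vertices of such a graph into $t=\lfloor\frac14\log_2r\rfloor$ nearly equal groups. Let $V_i$ consist of the proper colorings of group $i$, and join compatible colorings. If some two parts have no edge between them, the graph is not 3-colorable. Otherwise we have an equivalent Multicolored Clique instance with $\nu\le t\,3^{\lceil r/t\rceil}$.

Since $8^t\le r^{3/4}$, we get $\log N=O(r/\log r)$ and $\log\log N=O(\log r)$. The reduction followed by the assumed algorithm would take time $2^{o(r)}$. □

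## 6. HARDNESS OF BI-CRITERIA APPROXIMATION

We use the fact that, for fixed $j$, a $j$-wise independent multiset of vectors in $\{\pm1\}^r$ of size $r^{O(j)}$ can be built in polynomial time [1].

**THEOREM 8.** *For every rational $p\in[1,2)$ there is a $c>0$ with the following property. Fix $0<\epsilon<1$. Unless FPT = W[1], no polynomial-time algorithm always finds a subspace of dimension at most $k+k^{1-\epsilon}$ whose error is at most $k^{c\epsilon}$ times the optimal error in dimension $k$.*

**PROOF.** Let $A$ be the $m\times n$ matrix of Theorem 6. Put $r=N^{\lceil2/\epsilon\rceil}$ and $k=(n-1)r$. Then $k\le N^{4/\epsilon}$ and $k^{1-\epsilon}\le Nr^{1-\epsilon}\le r/2$. Let $\Omega\subseteq\{\pm1\}^r$ be 4-wise independent. The new points are $a_i\otimes\xi\in\mathbb R^{nr}$, for $i\le m$ and $\xi\in\Omega$.

Suppose that $\|Ax\|_p\le\alpha$ for a unit vector $x$. The subspace $x^\perp\otimes\mathbb R^r$ has dimension $k$, and its distance from $a_i\otimes\xi$ is $\sqrt r\,|\langle a_i,x\rangle|$. Its error is therefore at most $|\Omega|^{1/p}\sqrt r\,\alpha$.

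Suppose instead that $\mu(A)\ge\beta$. Identify $\mathbb R^{nr}$ with the $n\times r$ matrices. For such a matrix $U$, 4-wise independence gives
$$\mathbb E\|U\xi\|_2^2=\|U\|_F^2,\qquad\mathbb E\|U\xi\|_2^4\le3\|U\|_F^4 .$$
By Hölder's inequality, $\mathbb E\|U\xi\|_2\ge\|U\|_F/\sqrt3$. Hence
$$\sum_{i,\xi}|\langle a_i\otimes\xi,U\rangle|^p=\sum_\xi\|AU\xi\|_p^p\ge|\Omega|\Big(\frac{\beta\|U\|_F}{\sqrt3}\Big)^p. \tag{7}$$

Let $H$ have dimension at most $k+k^{1-\epsilon}$, so that its codimension is at least $r/2$. Let $U$ be a sum of the vectors of an orthonormal basis of $H^\perp$ with independent random signs. Then $\|U\|_F^2\ge r/2$. Since $p\le2$, every point $a$ satisfies
$$d(a,H)^p=\big(\mathbb E_U\langle a,U\rangle^2\big)^{p/2}\ge\mathbb E_U|\langle a,U\rangle|^p .$$
By (7), the error of $H$ is at least $|\Omega|^{1/p}\sqrt{r/6}\,\beta$.

The two cases differ by a factor $N^\kappa/\sqrt6$, which exceeds $2k^{\kappa\epsilon/8}$ for large $N$. □

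**Remark:** An upper bound of the same form follows by rounding the relaxation that Lerman, McCoy, Tropp and Zhang [17] introduced for $p=1$. Minimize $\sum_i\|Za_i\|_2^p$ over symmetric $Z$ with $0\preceq Z\preceq I$ and $\mathrm{tr}\,Z=n-k$. The projection onto the complement of an optimal subspace is feasible.

For $k+s<n$, the $k+s+1$ smallest eigenvalues of $Z$ sum to at least $s+1$. So the span $H$ of the bottom $k+s$ eigenvectors satisfies
$$d(a,H)\le\frac{k+s+1}{s+1}\,\|Za\|_2\qquad\text{for all }a .$$
This gives ratio $O(k)$ with no extra dimensions, and ratio $O(k^\epsilon)$ with $k^{1-\epsilon}$ of them.

## 7. DISTORTION AND ENTRYWISE LOW-RANK APPROXIMATION

The *distortion* of a subspace $Y\subseteq\mathbb R^d$ is
$$d^\theta\max_{0\ne y\in Y}\frac{\|y\|_2}{\|y\|_p}.$$
It lies between $1$ and $d^\theta$.

**THEOREM 9.** *For every rational $p\in[1,2)$ there is a $c>0$ such that, unless FPT = W[1], the distortion of a subspace of $\mathbb R^d$ given by an integer spanning set cannot be approximated within $d^c$ in polynomial time.*

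**PROOF.** Take $A$ from Theorem 6. Put $R=\lceil(2N^{\theta+\kappa})^{1/\theta}\rceil$ and $\rho=\lceil\sqrt R\,\beta\rceil$. Then $\rho n^\theta\le R^{1/p}\alpha$. Let $Y$ consist of the vectors
$$y=(Ax,\dots,Ax,\rho x),\qquad x\in\mathbb R^n,$$
with $R$ copies of $Ax$. The ambient dimension is $d=N^{O(1)}$.

If $\|x\|_2=1$ and $\|Ax\|_p\le\alpha$, then $\|y\|_2\ge\rho$ and $\|y\|_p\le2R^{1/p}\alpha$. If $\mu(A)\ge\beta$, then every $y\in Y$ satisfies
$$\|y\|_2\le\Big(\sqrt R+\frac\rho\beta\Big)\|Ax\|_p\le\frac{2\rho}{R^{1/p}\beta}\,\|y\|_p .$$
The distortions in the two cases differ by a factor at least $N^\kappa/4=d^{\Omega(1)}$. □

**THEOREM 10.** *For every rational $p\in(1,2)$ there is a $c>0$ with the following property. Unless FPT = W[1], no polynomial-time algorithm, given a rational matrix and $k$, finds a matrix of rank at most $k$ whose entrywise $\ell_p$ error is within $k^c$ of the optimum.*

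**PROOF.** The $\ell_p$ distance from a vector $a$ to the hyperplane $y^\perp$ is $|\langle a,y\rangle|/\|y\|_{p'}$. So for a matrix $A'$ with $d$ columns and $k=d-1$, the optimal error is
$$\min_{y\ne0}\frac{\|A'y\|_p}{\|y\|_{p'}} .$$

Let $j=2\lceil p'/2\rceil$. Let $S\in\{\pm1\}^{d\times n}$ have as its rows a $j$-wise independent multiset, with $d=n^{O(j)}$. Then $S^TS=dI$, and Khintchine's inequality gives
$$d^{1/p'}\|x\|_2\le\|Sx\|_{p'}\le\sqrt j\,d^{1/p'}\|x\|_2 .$$
Every $y\in\mathbb R^d$ is uniquely $Sx+y'$ with $S^Ty'=0$. Define the rational matrix $A'$ by
$$A'y=(Ax,\ \lceil\beta\rceil y').$$

If $\mu(A)\le\alpha$, taking $y=Sx$ shows that the optimum is at most $\alpha d^{-1/p'}$. If $\mu(A)\ge\beta$, then
$$\|y\|_{p'}\le\sqrt j\,d^{1/p'}\|x\|_2+\|y'\|_p\le\frac{2\sqrt j\,d^{1/p'}}\beta\,\|A'y\|_p .$$
The gap is $N^\kappa/(2\sqrt j)=k^{\Omega(1)}$. □

## APPENDIX

## A. FORMS OF HIGH RANK ON EVERY SUBSPACE

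**LEMMA 11.** *Fix $\delta>0$. For every sufficiently large $w$ there are $h=w^3$ quadratic forms on $\mathbb F_2^w$ satisfying (1).*

**PROOF.** Choose the forms independently as $\sum_{i<j}c_{ij}x_ix_j$, with uniform coefficients. The polar form of each is a uniformly random alternating form, and so is its restriction to any fixed subspace $P$.

A nonzero vector of $P$ lies in the radical of the restriction with probability $2^{1-\dim P}$. The radical thus has expected cardinality at most $3$. By Jensen's inequality, the expected rank is at least $\dim P-2$.

Ranks lie in $[0,w]$. If $\delta w\ge4$, Hoeffding's inequality [12] shows that (1) fails for $P$ with probability at most $\exp(-\delta^2h/2)$. There are at most $2^{w^2}$ subspaces, and $2^{w^2}\exp(-\delta^2w^3/2)<1$ for large $w$.

In our reduction $w$ depends only on $p$, so suitable forms can be found by exhaustive search in constant time. □
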